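\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\cX}{\mathcal X}
\newcommand{\cT}{\mathcal T}
\newcommand{\cN}{\mathcal N}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\mathrm d}
\newcommand{\ud}{u^\dagger}
\newcommand{\yd}{y^\dagger}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}

\title{Instance Optimality of Ensemble Kalman Inversion\\ Among Derivative-Free Methods:\\ The Linear, Gaussian Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare ensemble Kalman inversion with all adaptive, randomised methods that can evaluate the forward operator but not its adjoint. The problem is linear, with Gaussian prior and noise. We run the unperturbed continuous time algorithm from $J\ge65$ prior draws and stop it by a rule based on the ensemble spread. Its mean square mapped residual is then at most an absolute constant times that of any method using at most $(J-5)/4$ evaluations. The competitor may know the Hessian of the misfit. It is judged on the worst rotation of the data space, or on the given problem itself if it is rotation invariant. Nothing is assumed about the spectrum, the dimensions or the noise level. Under a link condition the same holds for the error in parameter space. For a second family of problems, with a fixed law of the data, we compute the minimax error exactly and show that the algorithm, with a centred ensemble, is an exactly minimax optimiser of the misfit. An a posteriori stopping rule extends the comparison of mapped residuals, up to an additive constant, to a class of priors with unknown amplitude and roughness.

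\medskip\noindent\textbf{AMS subject classifications:} 65N21, 62F15, 65Y20
\end{abstract}

\section{Introduction}

The ensemble Kalman filter \cite{Evensen} was turned into a general solver for inverse problems in \cite{ILS}. The resulting method, ensemble Kalman inversion, is used when the forward model is an expensive black box for which no adjoint is available. Schillings and Stuart analysed its continuous time limit for linear problems and a fixed ensemble size, first with exact data \cite{SS17} and then with noisy data \cite{SS18}. The particles stay in the span of the initial ensemble, collapse at an algebraic rate and eventually fit the noise. The experiments in \cite{SS18} show that the outcome depends strongly on the choice of ensemble, on its size and on the stopping rule. They include ensembles adapted to the truth and to the data, whose construction needs more than a few forward solves.

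These findings raise a basic question. Given a budget of forward solves and noisy data, how much better than ensemble Kalman inversion could any method do? Drawing every query from the prior, before looking at the data, seems wasteful. Much recent work therefore lets the ensemble leave its initial span, for example by dropout or random perturbation \cite{LRT,CHMW,LLSW}. We show that, for linear Gaussian problems and the error measures described below, such devices gain at most constant factors in accuracy and in the total number of solves. This holds for each individual problem.

Earlier analyses compare the method with its large ensemble limit or with rates from regularisation theory. The linear dynamics are solved in \cite{BW}. The sampling error of an ensemble update is bounded through an effective dimension in \cite{AGSA}. Order optimal rates are proved in \cite{PS} for growing ensembles under a source condition, and in \cite{TR} for an early stopped Kalman--Bucy variant with polynomially decaying spectra. The closest lower bounds are those of Liu, Reich and Tong \cite{LRT} and of Derezi\'nski, Epperly and Meyer \cite{DEM}. They exhibit problems on which a method without the adjoint needs a number of evaluations proportional to the dimension. They do not determine what a small budget can achieve on a given noisy, ill-posed problem, and to our knowledge this has not been done before.

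The problem we study is the following. Let $\cX$ be a separable Hilbert space and $A\in\mathcal L(\cX,\R^K)$. The data are
\begin{equation}\label{eq:ip}
\yd=A\ud+\eta,\qquad \eta\sim\cN(0,\Gamma),
\end{equation}
with $\Gamma$ positive definite. Unless stated otherwise, the truth $\ud$ is independent of $\eta$ and has law $\mu_0=\cN(0,C_0)$, where $C_0$ is trace class and injective. As in \cite{SS18}, the basic measure of error of an estimate $\hat u$ is the mapped residual $\|A(\hat u-\ud)\|_\Gamma$, with $\|\cdot\|_\Gamma=\|\Gamma^{-1/2}\cdot\|$. Our results are as follows.

\begin{itemize}
\item Theorem \ref{t:complexity} bounds, from both sides and for every quadratic loss, the least error attainable with $n$ evaluations when the Hessian $A^*\Gamma^{-1}A$ is known but $A$ is not.
\item Theorem \ref{t:main}, the main result, shows that ensemble Kalman inversion attains this error up to a constant, using $J\ge\max\{4n+5,65\}$ particles and no knowledge of the Hessian. It covers the mapped residual for every $A$, and other norms under a link condition. The stopping rule matters: in parameter space the statement fails for the stopping time $1$ and for Morozov's principle.
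\item Theorem \ref{t:exact} supposes instead that $AC_0A^*$ is known. Then prior draws and the subspace property cost nothing at all for the misfit or the mapped residual.
\item Theorem \ref{t:post} treats the mapped residual when the truth comes from a Gaussian law of unknown amplitude, possibly rougher than $\mu_0$, with the same eigenvectors in data space.
\end{itemize}

Hiding a Haar distributed matrix in the problem is a standard route to lower bounds; see \cite{DEM} and its references. It is also classical that adaptivity does not help when a Gaussian vector is probed by linear measurements \cite{TWW}. That result does not apply here, because a method also sees the size of the data, and conditioning on it destroys Gaussianity. Lemma \ref{l:quad} resolves this difficulty.

Section \ref{sec:EKI} defines the algorithm and its competitors. Section \ref{sec:opt} contains the lower bounds, the stopping rules and the optimality results. Section \ref{sec:ex} gives examples, and Section \ref{sec:con} concludes.

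\section{Ensemble Kalman Inversion and Derivative-Free Methods}\label{sec:EKI}

After multiplying \eqref{eq:ip} by $\Gamma^{-1/2}$ we may, and do, assume that $\Gamma=I$. The letter $c$ denotes absolute constants, and $\preceq$ is the order of self-adjoint operators. Write
\[
S=AC_0A^*=\sum_{i=1}^K s_i\,q_i\otimes q_i,\qquad s_1\ge\dots\ge s_K\ge0,\qquad s_{>k}=\sum_{i>k}s_i,
\]
with orthonormal $q_i$, which we use as the coordinate basis of $\R^K$. Let $\rho$ be the rank of $S$, and note that $\ran S=\ran A$.

The algorithm is the system studied in \cite{SS18},
\begin{equation}\label{eq:ode}
\frac{\dd u^{(j)}}{\dd t}=\frac1J\sum_{l=1}^J\bigl\langle Ae^{(l)},\yd-Au^{(j)}\bigr\rangle e^{(l)},\qquad e^{(j)}=u^{(j)}-\bar u,\qquad j=1,\dots,J,
\end{equation}
where $\bar u$ is the ensemble mean. The initial ensemble consists of $J$ independent draws from $\mu_0$, independent of $(\ud,\eta)$, from which their sample mean is subtracted. This centring is inessential for the main theorem, as we note after its proof. We put $m=J-1$ and
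\[
\bar r=\bar u-\ud,\qquad \bar\vartheta=A\bar u-\yd,\qquad d(t)=\frac{2t}{J}\sum_{j=1}^J\|Ae^{(j)}(t)\|^2 .
\]

Let $O$ be a $J\times m$ matrix with orthonormal columns orthogonal to $(1,\dots,1)^\top$. The $m$ columns of $\Xi=[u^{(1)}(0),\dots,u^{(J)}(0)]\,O$ are independent with law $\mu_0$. Hence those of $X=A\Xi$ are independent with law $\cN(0,S)$. Let $\sigma_1^2\ge\dots\ge\sigma_m^2$ be the eigenvalues of $X^\top X$, let $X^+$ be the pseudoinverse of $X$, and let $P_m=XX^+$. The following explicit solution is known; cf.\ \cite{BW}.

\begin{lemma}\label{l:sol}
Let $\lambda=J/(2t)$, $Q=(I+XX^\top/\lambda)^{-1}$ and $h_i=\sigma_i^2/(\sigma_i^2+\lambda)$. Then
\[
\bar u(t)=\Xi X^+(I-Q^{1/2})\yd,\qquad \bar\vartheta(t)=-Q^{1/2}\yd,\qquad d(t)=\sum_{i=1}^m h_i,
\]
and $A\bar r(t)=-Q^{1/2}A\ud+(I-Q^{1/2})\eta$.
\end{lemma}
\begin{proof}
Set $[e^{(1)},\dots,e^{(J)}](t)=\Xi(I+2tX^\top X/J)^{-1/2}O^\top$. Differentiation shows that these deviations and the stated mean solve \eqref{eq:ode}. The solution is unique because the vector field is locally Lipschitz. Applying $A$ gives the other formulas.
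\end{proof}

All these quantities have limits as $t\to\infty$, with $Q\to I-P_m$, so we allow $t\in[0,\infty]$. The whole trajectory costs the $m$ evaluations needed to form $X$. If $X_{>k}$ denotes $X$ without its first $k$ rows, then $\sum_{i>k}\sigma_i^2\le\|X_{>k}\|_F^2$ by the Eckart--Young theorem. Therefore
\begin{equation}\label{eq:dbound}
d(t)\le k+\|X_{>k}\|_F^2/\lambda .
\end{equation}

We now describe the competitors. A \emph{derivative-free method with $n$ evaluations} receives the data and an independent random seed. It chooses $v_1,\dots,v_n\in\cX$ in turn, and after each choice it is told the exact value of the forward operator at that point. It then returns an estimate $\hat u\in\cX$. Each choice may be any measurable function of what has been seen so far.

Let $W\succeq0$ be a bounded operator on $\cX$ and $\|v\|_W^2=\langle v,Wv\rangle$. The mapped residual corresponds to $W=A^*A$. Our benchmark is
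\begin{equation}\label{eq:Mn}
M_n(W)=\inf_{\text{methods}}\ \sup_{U\in O(K)}\ \E\|\hat u-\ud\|_W^2,
\end{equation}
where the method has $n$ evaluations and is run with forward operator $UA$ and data $UA\ud+\eta$. It may be designed specifically for $A$, $C_0$ and $W$; only $U$ is hidden. The operators $UA$ are exactly those with the same Hessian as $A$.

Call a method \emph{rotation invariant} if the law of its output is unchanged when $(A,y)$ is replaced by $(UA,Uy)$. Its error does not depend on $U$, so it is at least $M_n(W)$ on the given problem \eqref{eq:ip} itself. Any method that handles vectors in data space only through linear combinations, inner products and the addition of $\cN(0,I)$ noise is rotation invariant. This includes \eqref{eq:ode}. The property survives perturbed observations, misfit dependent step sizes, and inflation, resampling or dropout in parameter space. It is lost under localisation based on the positions of the observations.

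\section{Optimality Analysis}\label{sec:opt}

In subsection \ref{ssec:lower} we determine what derivative-free methods can achieve. In subsection \ref{ssec:stop} we give stopping rules with which \eqref{eq:ode} achieves it, up to constants.

\subsection{Analysis of Derivative-Free Inversion With Noisy Data}\label{ssec:lower}

We begin by bounding what one quadratic and $n$ linear measurements reveal about a Gaussian vector. The proof uses the classical fact that an ellipsoid has a spherical section of half its dimension \cite[Section 14.4]{Mat}.

\begin{lemma}\label{l:quad}
Let $g\sim\cN(0,I_K)$ and let $\Sigma$ be a symmetric matrix. A procedure with an independent seed observes $\langle g,\Sigma g\rangle$ and then $n$ adaptively chosen linear functionals of $g$. Let $\cT$ be the $\sigma$-algebra generated by the seed and the observations. Then the eigenvalues $\delta_1\ge\dots\ge\delta_K$ of $D=\operatorname{Cov}(\E[g\,|\,\cT])$ satisfy
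\[
\delta_j\le\min\{1,\,2(n+1)/j\}.
\]
\end{lemma}
\begin{proof}
Clearly $D\preceq I$, so we may assume $j>2(n+1)$. Put $l=\lceil j/2\rceil>n+1$. Let $F$ be spanned by $j$ leading eigenvectors of $D$. Choose an orthonormal basis $w_1,\dots,w_j$ of $F$ that diagonalises the form $\langle\cdot,\Sigma\,\cdot\rangle$ on $F$, with values $\alpha_1\ge\dots\ge\alpha_j$.

For $i\le l$ we have $\alpha_i\ge\alpha_l\ge\alpha_{j+1-i}$. The span of $w_i$ and $w_{j+1-i}$ therefore contains a unit vector at which the form equals $\alpha_l$. These $l$ vectors involve disjoint sets of indices. They thus span a subspace $H\subset F$ of dimension $l$ on which $\langle x,\Sigma x\rangle=\alpha_l\|x\|^2$.

Write $g=g'+g''$ with $g'\in H^\perp$ and $g''\in H$. The two parts are independent, and
\[
\langle g,\Sigma g\rangle=\langle g',\Sigma g'\rangle+2\langle\Sigma g',g''\rangle+\alpha_l\|g''\|^2 .
\]
Reveal the seed, $g'$ and $\|g''\|$ at the outset. All the observations can then be recovered from $n+1$ adaptively chosen linear measurements of $g''$, the first being $\langle\Sigma g',g''\rangle$. We may take their directions to be orthonormal in $H$, by applying Gram--Schmidt and replacing any redundant direction with a new one. Let $\mathcal G\supset\cT$ be the resulting $\sigma$-algebra.

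Initially $g''$ is conditionally uniform on a centred sphere in $H$. Conditioning a uniform point of a sphere on one coordinate leaves the other coordinates uniform on a centred sphere. By induction, after $i$ measurements the unmeasured component of $g''$ is conditionally uniform on a centred sphere in a space of dimension $l-i$. Its squared length $\varrho_i$ satisfies
\[
\E\varrho_{i+1}=\frac{l-i-1}{l-i}\,\E\varrho_i,\qquad \E\varrho_0=l .
\]
Hence $\E[g''|\mathcal G]$ is the measured component of $g''$, and its mean square length is $l-\E\varrho_{n+1}=n+1$. Let $\Pi_H$ be the orthogonal projection onto $H$. Since $H\subset F$,
\[
l\,\delta_j\le\tr(\Pi_HD)=\E\|\E[g''|\cT]\|^2\le\E\|\E[g''|\mathcal G]\|^2=n+1.\qedhere
\]
\end{proof}

For $\kappa>0$ let
\[
C_\kappa=C_0-C_0A^*(S+\kappa I)^{-1}AC_0 .
\]
This is the posterior covariance when the noise covariance is multiplied by $\kappa$. In particular the exact posterior mean has error $\tr(WC_1)$. Put $B=C_0A^*(I+S)^{-1/2}$, and let $\nu_1\ge\dots\ge\nu_K$ be the eigenvalues of $B^*WB$.

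\begin{theorem}\label{t:complexity}
For every $A$, every centred Gaussian prior, every $W$ and every $n\ge0$,
\[
\sum_{j}\Bigl(1-\frac{2(n+1)}{j}\Bigr)_+\nu_j\ \le\ M_n(W)-\tr(WC_1)\ \le\ \sum_{j>n}\nu_j .
\]
The prior covariance need not be injective here.
\end{theorem}
\begin{proof}
For the lower bound, replace the supremum in \eqref{eq:Mn} by an average over a Haar distributed $U$, independent of everything else. Put $z=A\ud+U^\top\eta$. The pair $(\ud,z)$ is independent of $U$ and has the law of $(\ud,\yd)$. The method sees $Uz,Ua_1,\dots,Ua_n$, where $a_j=Av_j$.

Condition on $\ud$, $z$ and the seed. Then $Uz$ is uniform on the sphere of radius $\|z\|$. Condition further on $Uz,Ua_1,\dots,Ua_{j-1}$. The vector $a_j$ is now fixed and, by induction, $U$ is uniform among the orthogonal matrices that take these values. So $Ua_j$ is a linear combination of the vectors already seen, plus a uniform point of a centred sphere in their orthogonal complement. The coefficients and the radius are functions of the Gram matrix of $z,a_1,\dots,a_j$.

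It follows that the whole interaction can be simulated, with the correct joint law of $(\ud,\hat u)$, by a procedure that knows $A$, has its own seed, and observes only
\[
\|z\|^2,\quad\langle a_1,z\rangle,\ \dots,\ \langle a_n,z\rangle .
\]
Lemma \ref{l:quad} applies to it with $g=(I+S)^{-1/2}z$ and $\Sigma=I+S$. The vector $\ud-Bg$ is centred, has covariance $C_1$, and is independent of $g$ and the seed. Therefore
\[
\E\|\hat u-\ud\|_W^2\ge\tr(WC_1)+\E\|B(g-\E[g|\cT])\|_W^2=\tr(WC_1)+\tr\bigl(B^*WB(I-D)\bigr).
\]
Von Neumann's trace inequality gives $\tr(B^*WBD)\le\sum_j\nu_j\delta_j$, and the lower bound follows.

For the upper bound, let $b_j$ be orthonormal eigenvectors of $B^*WB$ for those $j\le n$ with $\nu_j>0$. They lie in $\ran B^*=\ran S$, so there are $v_j$ with $Av_j=(I+S)^{-1/2}b_j$. For every $U$, an evaluation at $v_j$ yields $\langle UAv_j,Uz\rangle=\langle b_j,g\rangle$. The estimate $\sum_j\langle b_j,g\rangle Bb_j$ has error $\tr(WC_1)+\sum_{j>n}\nu_j$.
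\end{proof}

The estimate in the last step is an optimal low-rank approximation of the posterior mean, of the kind studied in \cite{Span}. Its queries ignore the data. The theorem shows that choosing queries with the help of the data gains only constant factors, whatever the quadratic loss.

Rotations of the data space preserve the law of the noise. One can instead preserve the law of the signal, by considering
\[
A_V=S^{1/2}VS^{-1/2}A,\qquad V\in O(\ran S),
\]
with the inverse taken on $\ran S$. These operators all satisfy $A_VC_0A_V^*=S$, though they need not share the smoothing properties of $A$. For this family there is an exact answer. Let $P_n$ be the orthogonal projection onto the span of $n$ independent $\cN(0,S)$ vectors, independent of the signal and the noise.

\begin{theorem}\label{t:exact}
Let $n\ge1$. The infima below are over derivative-free methods with $n$ evaluations of $A_V$.
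\begin{enumerate}
\item[(i)] For every data vector $y\in\R^K$,
\[
\inf\,\sup_V\,\E\|A_V\hat u-y\|^2=\E\|(I-P_n)y\|^2 .
\]
The infimum is attained by $\bar u(\infty)$ with $m=n$.
\item[(ii)] Let the data be $y=f+\eta$, where the signal $f$ is independent of $\eta$ and has any fixed law on $\ran S$ with finite second moment. Then
\[
M_n^*:=\inf\,\sup_V\,\E\|A_V\hat u-f\|^2=\E\bigl\|f-P_n\E[f|y]\bigr\|^2 .
\]
For every $V$, the error of $\bar u(\infty)$ with $m=n$ is at most $M_n^*+n$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $V$ be Haar distributed and independent of everything else. Fix $y$, the seed and a target $x\in\R^K$. We claim that
\begin{equation}\label{eq:target}
\E\|A_V\hat u-x\|^2\ge\E\|(I-P_n)x\|^2 .
\end{equation}
If $n\ge\rho$, then $P_n$ projects onto $\ran S$ almost surely and the claim is clear. Suppose $n<\rho$ and put $v_{n+1}=\hat u$. Gram--Schmidt gives orthonormal $b_1,\dots,b_{n+1}\in\ran S$ with $S^{-1/2}Av_j\in\operatorname{span}\{b_1,\dots,b_j\}$, where $v_j$ and $b_j$ are determined by $Vb_1,\dots,Vb_{j-1}$. Given these vectors, $Vb_j$ is uniform on the unit sphere of their orthogonal complement in $\ran S$.

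This has two consequences. First, $Vb_1,\dots,Vb_n$ span a uniformly distributed subspace, so its image under $S^{1/2}$ has the law of $\ran P_n$. Second, $Vb_{n+1}$ has conditional mean zero, so $\E[A_V\hat u\,|\,Vb_1,\dots,Vb_n]$ lies in that image. Jensen's inequality proves \eqref{eq:target}.

For (i) take $x=y$. For every $V$, the columns of $A_V\Xi$ are independent with law $\cN(0,S)$. Lemma \ref{l:sol} then shows that $\bar u(\infty)$ gives equality.

For (ii) take $x=\hat f=\E[f|y]$. Then
\[
\E\|A_V\hat u-f\|^2\ge\E\|f-\hat f\|^2+\E\|(I-P_n)\hat f\|^2=\E\|f-P_n\hat f\|^2,
\]
and $\hat u=\Xi(A_V\Xi)^+\hat f$ gives equality for every $V$. In particular
\begin{equation}\label{eq:Mstar}
M_n^*\ge\max\bigl\{\E\|(I-P_n)f\|^2,\ \E\|f-\hat f\|^2\bigr\}.
\end{equation}
Finally, the error of $\bar u(\infty)$ is $\E\|(I-P_n)f\|^2+\min\{n,\rho\}$.
\end{proof}

Part (ii) includes the case $\ud\sim\mu_0$, since then $A_V\ud\sim\cN(0,S)$ for all $V$. When the budget rather than the noise limits the accuracy, in the sense that $M_n^*/n\to\infty$, the algorithm is asymptotically minimax with constant one.

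\subsection{Stopping Criteria for Ensemble Kalman Inversion}\label{ssec:stop}

By Lemma \ref{l:sol}, the scaled spread $d(t)$ increases from $0$ to the rank of $X$. It counts the directions of the ensemble that have been used to fit the data. We stop at time $1$, or earlier if three quarters of the $m$ directions have been used:
\begin{equation}\label{eq:T}
T=\min\bigl\{1,\ \inf\{t:\ d(t)\ge 3m/4\}\bigr\}.
\end{equation}
This time depends only on $X$, because the ensemble collapse is independent of the data \cite{SS18}. Throughout this subsection
\[
m\ge64,\qquad k=\lfloor5m/8\rfloor,\qquad p=\lceil7m/8\rceil .
\]

We need two published facts about matrices $Z$ with $m$ columns and independent standard normal entries. If $Z$ has $p$ rows, $2\le p\le m$, and smallest singular value $\varsigma$, then \cite[Proposition A.3]{HMT}
\begin{equation}\label{eq:small}
\mathbb P(1/\varsigma\ge x)\le\Bigl(\frac{\mathrm e\sqrt m}{(m-p+1)\,x}\Bigr)^{m-p+1},\qquad x>0 .
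\end{equation}
For any number of rows and any deterministic matrix $\Lambda$, Gordon's inequalities \cite{Gordon} give
\begin{equation}\label{eq:gordon}
\E\Bigl[\max_{\|w\|=1}\|\Lambda Zw\|-\min_{\|w\|=1}\|\Lambda Zw\|\Bigr]\le2\|\Lambda\|\sqrt m .
\end{equation}

\begin{lemma}\label{l:dom}
For every $S$ there is a random variable $\beta>0$ with $\E(m\beta)^2\le c$ and
\[
S\preceq\beta\,(XX^\top+\sigma_p^2I).
\]
\end{lemma}
\begin{proof}
By padding $S$ with zeros we may assume $K>p$. Write $X=S^{1/2}Z$. Let the subscripts $1$ and $2$ refer to the first $p$ rows and to the remaining rows. If $\varsigma$ is the smallest singular value of $Z_1$, then $\sigma_p\ge\sqrt{s_p}\,\varsigma$. Define $\Delta$ by
\[
\sqrt{s_p}\,\Delta=\max_{\|w\|=1}\|X_2w\|-\min_{\|w\|=1}\|X_2w\|,
\]
with $\Delta=0$ if $s_p=0$. The minimum is at most $\sigma_m\le\sigma_p$, so $\|X_2\|\le\sigma_p(1+\Delta/\varsigma)$. For $v=(v_1,v_2)$ we obtain
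\[
\varsigma\|S_1^{1/2}v_1\|\le\|X_1^\top v_1\|\le\|X^\top v\|+(1+\Delta/\varsigma)\,\sigma_p\|v\|,
\qquad
\varsigma\|S_2^{1/2}v_2\|\le\sigma_p\|v\| .
\]
Squaring, adding and using the Cauchy--Schwarz inequality gives the claimed order relation with
\[
\beta=\varsigma^{-2}\bigl(2+(1+\Delta/\varsigma)^2\bigr).
\]

Since $m-p+1\ge\max\{9,m/8\}$, the bound \eqref{eq:small} yields $\mathbb P(\sqrt m/\varsigma\ge x)\le(8\mathrm e/x)^9$ for $x\ge8\mathrm e$. Hence $\E(\sqrt m/\varsigma)^8\le c$. By \eqref{eq:gordon}, $\E\Delta\le2\sqrt m$. Moreover $\Delta$ is a $2$-Lipschitz function of $Z_2$, so Gaussian concentration gives $\E\Delta^4\le cm^2$. As $\Delta$ and $\varsigma$ are independent, $\E(m\beta)^2\le c$.
\end{proof}

With the rule \eqref{eq:T}, a finite ensemble is no worse, up to a constant, than an increase of the noise level.

\begin{theorem}\label{t:cov}
Let $m\ge64$, $\ud\sim\mu_0$ and $\kappa=1+s_{>k}/m$. Then
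\[
\E\bigl[\bar r(T)\otimes\bar r(T)\bigr]\preceq c\,C_\kappa .
\]
\end{theorem}
\begin{proof}
All quantities are taken at time $T$, so $\lambda=J/(2T)\ge m/2$. If $T=1$ then $\lambda\le m$. If $T<1$ then $d(T)=3m/4$, and \eqref{eq:dbound} gives $\lambda\le8\|X_{>k}\|_F^2/m$. Since $\E\|X_{>k}\|_F^4\le3(ms_{>k})^2$, we have
\begin{equation}\label{eq:lam}
\E\lambda^2\le c\,(m\kappa)^2 .
\end{equation}
In both cases $ph_p\le d(T)\le3m/4$. Thus $h_p\le6/7$, that is, $\sigma_p^2\le6\lambda$. Lemma \ref{l:dom} gives
\begin{equation}\label{eq:dom}
S\preceq6\beta\,(XX^\top+\lambda I).
\end{equation}
We will also use $(1-\sqrt{1-h})^2\le h$ for $h\in[0,1]$.

The pair $(\ud,\eta)$ is independent of the initial ensemble, and so of $T$. Given that ensemble, $A\bar r$ is centred with covariance
\[
Q^{1/2}SQ^{1/2}+(I-Q^{1/2})^2\preceq(6\beta\lambda+1)I .
\]
By \eqref{eq:lam} and the Cauchy--Schwarz inequality,
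\begin{equation}\label{eq:end1}
\E\langle v,A\bar r\rangle^2\le c\,\kappa\|v\|^2,\qquad v\in\R^K .
\end{equation}

Next, $\bar u=\Xi w$ with $w=X^+(I-Q^{1/2})\yd$. By \eqref{eq:dom}, the covariance $S+I$ of $\yd$ is at most $(6\beta+1/\lambda)(XX^\top+\lambda I)$. Also
\[
(1-\sqrt{1-h_i})^2(\sigma_i^2+\lambda)\le\sigma_i^2 .
\]
The conditional covariance of $w$ is therefore at most $(6\beta+2/m)I$. For $\psi\in\cX$ we have $\E\|\Xi^*\psi\|^4\le3m^2\langle\psi,C_0\psi\rangle^2$, and so
\begin{equation}\label{eq:end2}
\E\langle\psi,\bar r\rangle^2\le2\,\E\bigl[(6\beta+2/m)\|\Xi^*\psi\|^2\bigr]+2\langle\psi,C_0\psi\rangle\le c\,\langle\psi,C_0\psi\rangle .
\end{equation}

Finally, write any $\phi\in\cX$ as $A^*v+(\phi-A^*v)$. By \eqref{eq:end1} and \eqref{eq:end2},
\[
\E\langle\phi,\bar r\rangle^2\le c\min_{v\in\R^K}\bigl(\kappa\|v\|^2+\|C_0^{1/2}(\phi-A^*v)\|^2\bigr)=c\,\langle\phi,C_\kappa\phi\rangle.\qedhere
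\]
\end{proof}

If $m\ge2\sum_i\min\{s_i,1\}$, then $\kappa\le3/2$ and $C_\kappa\preceq\frac32C_1$. The algorithm is then within a constant of the exact posterior mean for every $W$.

To treat smaller ensembles we must relate the loss to the forward operator. For $i\le\rho$ let $\varphi_i=C_0A^*q_i/s_i$, so that $A\varphi_i=q_i$. We say that $W$ is \emph{linked to the problem with constant $L\ge1$} if there are weights $\omega_i>0$, with $\omega_i$ non-decreasing and $\omega_is_i$ non-increasing, such that
\begin{equation}\label{eq:link}
\sum_{i\le\rho}\omega_ix_i^2\le\Bigl\|\sum_{i\le\rho}x_i\varphi_i\Bigr\|_W^2\le L\sum_{i\le\rho}\omega_ix_i^2,\qquad x\in\R^\rho .
\end{equation}
The mapped residual is always linked, with $\omega_i=1$ and $L=1$. Section \ref{sec:ex} verifies \eqref{eq:link} for the norm of $\cX$ in two standard settings.

\begin{theorem}\label{t:main}
Let $A\in\mathcal L(\cX,\R^K)$ be arbitrary, let $\ud\sim\mu_0$, and let $J\ge\max\{4n+5,65\}$. Stop \eqref{eq:ode} at the time $T$ in \eqref{eq:T}. Then, with an absolute constant $c$,
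\[
\E\|A\bar r(T)\|^2\le c\,M_n(A^*A).
\]
More generally, $\E\|\bar r(T)\|_W^2\le cL\,M_n(W)$ for every $W$ linked to the problem with constant $L$.
\end{theorem}
\begin{proof}
All sums run over $i\le\rho$. Let $C_\perp=C_0-\sum_is_i\,\varphi_i\otimes\varphi_i\succeq0$ be the covariance of $\ud$ given $A\ud$. Then
\begin{equation}\label{eq:Ck}
C_\kappa=C_\perp+\sum_i\frac{\kappa s_i}{\kappa+s_i}\,\varphi_i\otimes\varphi_i .
\end{equation}
We compare both sides of the claim with
\[
R=\tr(WC_\perp)+\sum_{i\le k}\frac{\omega_is_i}{1+s_i}+\sum_{i>k}\omega_is_i .
\]

Take $\kappa=1+s_{>k}/m$. The coefficient in \eqref{eq:Ck} is at most $s_i$, and it is also at most $2s_i/(1+s_i)+s_{>k}/m$. Since the weights are non-decreasing and $k\le m$,
\[
\sum_{i\le k}\omega_i\,s_{>k}/m\le\sum_{i>k}\omega_is_i .
\]
Hence $\tr(WC_\kappa)\le2LR$, and Theorem \ref{t:cov} gives $\E\|\bar r(T)\|_W^2\le cLR$.

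For the other side, note that $Bq_i=s_i(1+s_i)^{-1/2}\varphi_i$. By \eqref{eq:link}, $B^*WB$ dominates the diagonal matrix with entries $\omega_is_i^2/(1+s_i)$. These entries are non-increasing, so $\nu_i\ge\omega_is_i^2/(1+s_i)$. For $i>k$ we have $i>5m/8$, while $2(n+1)\le m/2$. Thus $1-2(n+1)/i\ge1/5$. Theorem \ref{t:complexity} and \eqref{eq:Ck} with $\kappa=1$ now give
\[
M_n(W)\ge\tr(WC_\perp)+\sum_i\frac{\omega_is_i}{1+s_i}+\frac15\sum_{i>k}\frac{\omega_is_i^2}{1+s_i}\ge\frac R5 .\qedhere
\]
\end{proof}

One run of the algorithm serves for all linked losses. The theorem also holds without centring the initial ensemble. In that case $\bar u(0)\sim\cN(0,C_0/J)$ is independent of $\Xi$, and $\ud$ is replaced by $\ud-\bar u(0)$ in the formula for $\bar r$. The error grows by a factor of at most $1+1/J$.

The rule \eqref{eq:T} relies on the amplitude of the prior being right. When this is in doubt we use the data. Let $\hat T$ be the smallest minimiser over $t\in[0,\infty]$ of
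\begin{equation}\label{eq:That}
\|\bar\vartheta(t)\|^2+3\,d(t),
\end{equation}
the misfit penalised by the scaled spread. Computing it needs no further evaluations. At an interior minimiser,
\[
\|(\lambda I+X^\top X)^{-1/2}X^\top\bar\vartheta\|^2=3\sum_ih_i(1-h_i).
\]
This resembles the weighted discrepancy principle of Blanchard and Math\'e \cite{BM}, which was tested numerically in \cite{SS18}. Here the ensemble supplies the weight, $\lambda$ is tied to time, and the threshold is different. The criterion is also close to Mallows' $C_p$, and the first step below is an oracle inequality for ordered smoothers in the spirit of \cite{Kneip}.

\begin{theorem}\label{t:post}
Let $m\ge64$.
\begin{enumerate}
\item[(i)] For any law of $f=A\ud$ with finite second moment, $\E\|A\bar r(\hat T)\|^2\le M_m^*+8m+40$.
\item[(ii)] Let $\ud\sim\cN(0,C^\dagger)$ with $AC^\dagger A^*=\sum_{i\le\rho}\pi_i\,q_i\otimes q_i$, where $\pi_i$ is non-increasing and $\pi_i/s_i$ is non-decreasing. If $J\ge4n+5$, then
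\[
\E\|A\bar r(\hat T)\|^2\le40+\min\bigl\{200\,M_n(A^*A),\ 40\,M_m^*\bigr\}.
\]
\end{enumerate}
The ensemble is drawn from $\mu_0$, whereas the benchmarks refer to the true law, which the competitors may know.
\end{theorem}
\begin{proof}
Condition on $X$ and $f$. Let $f_i$ and $\eta_i$ be the coordinates of $f$ and $\eta$ along the left singular vectors of $X$ with $\sigma_i>0$. Up to a term independent of $t$, the criterion \eqref{eq:That} equals
\[
\Psi(t)=\sum_i(1-h_i)(f_i^2+2f_i\eta_i)+\sum_ih_i(3-\eta_i^2).
\]
By Lemma \ref{l:sol}, $\|A\bar r(t)\|^2=\|(I-P_m)f\|^2+\ell(t)$ with $\ell(t)\le2\sum_i(1-h_i)f_i^2+2\sum_ih_i\eta_i^2$. Since $1\ge h_1\ge h_2\ge\dots\ge0$, summation by parts gives, for all $t$,
\[
\tfrac14\ell(t)-\Psi(t)\le\max_{l}\sum_{i>l}\bigl(-2f_i\eta_i-\tfrac12f_i^2\bigr)+\tfrac32\max_l\sum_{i\le l}(\eta_i^2-2),
\]
where empty sums are included.

In each of the two sums the summands $\xi$ are independent and satisfy $\E\,\mathrm e^{\xi/4}\le1$. By the maximal inequality for non-negative supermartingales, each maximum exceeds $x$ with probability at most $\mathrm e^{-x/4}$. Each therefore has mean at most $4$. For fixed $t$ we have $\Psi(\hat T)\le\Psi(t)$, so averaging over the noise gives
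\begin{equation}\label{eq:oracle}
\E_\eta\|A\bar r(\hat T)\|^2\le\|(I-P_m)f\|^2+4\sum_i(1-h_i(t))f_i^2+8\,d(t)+40 .
\end{equation}
Taking $t=\infty$ and using \eqref{eq:Mstar} proves (i).

For (ii), the right-hand side of \eqref{eq:oracle} is at most $4\langle f,Qf\rangle+8d(t)+40$. Put
\[
l_0=\#\{i:\pi_i\ge1\},\qquad l=\min\{k,l_0\},\qquad \pi_{>l}=\sum_{i>l}\pi_i .
\]
We claim that
\begin{equation}\label{eq:lpi}
\E\|A\bar r(\hat T)\|^2\le20(l+\pi_{>l})+40 .
\end{equation}
If $l=0$, take $t=0$. Otherwise let $b=\pi_l/s_l$ and choose $t$ so that $\lambda=m/b$. Then $bs_{>l}\le\pi_{>l}$, and \eqref{eq:dbound} gives $\E\,d(t)\le l+\pi_{>l}$. We bound
\[
\langle f,Qf\rangle=\min_w\bigl(\|f-Xw\|^2+\lambda\|w\|^2\bigr)
\]
by matching the first $l$ coordinates in the basis $(q_i)$, as in \cite{HMT}. Write the first $l$ rows of $X$ as $S_1^{1/2}Z_1$ and take $w=Z_1^+S_1^{-1/2}(\langle f,q_i\rangle)_{i\le l}$. We have $\E(Z_1Z_1^\top)^{-1}=I/(m-l-1)$ and $m-l-1\ge m/3$, so $\E\|w\|^2\le3bl/m$. The remaining rows of $X$ are independent of $w$ and $f$. Therefore
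\[
\E\langle f,Qf\rangle\le\pi_{>l}+(s_{>l}+\lambda)\,3bl/m\le3(l+\pi_{>l}),
\]
which proves \eqref{eq:lpi}.

Theorem \ref{t:complexity}, applied with the prior $\cN(0,C^\dagger)$, has $\nu_i=\pi_i^2/(1+\pi_i)$. It gives
\[
M_n(A^*A)\ge\frac15\Bigl(\sum_{i\le k}\frac{\pi_i}{1+\pi_i}+\sum_{i>k}\pi_i\Bigr)\ge\frac{l+\pi_{>l}}{10},
\]
and the first bound follows. By \eqref{eq:Mstar}, $M_m^*\ge\frac12\sum_i\min\{\pi_i,1\}$. If $l_0\le k$, then $l+\pi_{>l}\le2M_m^*$ and the second bound follows from \eqref{eq:lpi}. If $l_0>k$, then $m\le8l_0/5\le16M_m^*/5$ and it follows from (i).
\end{proof}

Part (ii) covers $C^\dagger=aC_0$ for every $a>0$, and $\pi_i=as_i^\theta$ for $0<\theta\le1$. The additive constant is measured in units of the noise variance of one observation.

\section{Examples}\label{sec:ex}

\emph{Hilbert scales.} Let $\cX$ be finite dimensional, and suppose that for some $a\ge0$ and $c_1,c_2>0$
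\[
c_1\|C_0^{a/2}v\|\le\|Av\|\le c_2\|C_0^{a/2}v\|,\qquad v\in\cX .
\]
No commutativity is assumed. Put $G=C_0^{1/2}A^*AC_0^{1/2}$ and $\theta=1/(1+a)$. The L\"owner--Heinz inequality gives $c_2^{-2\theta}G^\theta\preceq C_0\preceq c_1^{-2\theta}G^\theta$. For $v=C_0^{1/2}x$ we have
\[
\|v\|^2=\langle x,C_0x\rangle,\qquad \langle x,G^\theta x\rangle=\sum_{i\le\rho}s_i^{\theta-1}\langle Av,q_i\rangle^2 .
\]
So $W=I$ is linked, with $\omega_i=c_2^{-2\theta}s_i^{\theta-1}$ and $L=(c_2/c_1)^{2\theta}$. This constant does not involve the dimension and is unchanged when the noise is rescaled.

\medskip
\emph{An elliptic problem.} Consider the equation and prior of \cite{SS18}: $-w''+w=u$ on $(0,\pi)$ with Dirichlet conditions, $\cX=L^2(0,\pi)$ and $C_0=10(-\dd^2/\dd x^2)^{-1}$. We observe $w$ at the points $j\pi/(K+1)$, $j=1,\dots,K$, with independent noise of variance $\gamma\le1$. Put $N=(K+1)/(\pi\gamma)$, and let $\asymp$ denote equality up to absolute constants.

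The normalised mode $\sin(lx)$ is mapped to $\pm\sqrt N(1+l^2)^{-1}$ times the $i$th normalised discrete sine vector if $l\equiv\pm i$ modulo $2(K+1)$. It is mapped to zero if $K+1$ divides $l$. The discrete sine vectors thus diagonalise $S$, and the $\varphi_i$ are orthogonal. Summing over each class of indices gives
\[
s_i\asymp Ni^{-6},\qquad \|\varphi_i\|^2\asymp i^4/N\asymp N^{-1/3}s_i^{-2/3}.
\]
Hence the $L^2$ norm is linked with an absolute constant.

Moreover $\tr C_\perp\asymp1/K$. It is at least $\sum_{l>K}10\,l^{-2}$, because $C_0-C_\perp$ has rank $K$. It is at most twice this sum, as one sees by fitting exact data with the first $K$ modes. Theorem \ref{t:complexity} and \eqref{eq:Ck} now give
\[
M_n(I)\asymp\frac1n+\frac1K+\Bigl(\frac\gamma K\Bigr)^{1/6},\qquad n\ge1 .
\]
By Theorem \ref{t:main}, the algorithm attains this order with $J=\max\{4n+5,65\}$.

\medskip
\emph{The stopping rule is needed.} Let $\cX=\R^{m+1}$ and $C_0=I$, and observe the first $m$ coordinates with noise variance $\gamma$. The Euclidean norm is linked with $L=1$, and the estimate $0$ has error $m+1$. Let $Z$ be the first $m$ rows of $\Xi$, let $\zeta^\top$ be its last row, and let $g$ be the observed part of $\ud$.

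Stop either at time $1$, or by Morozov's principle when the unweighted misfit falls to $\tau\sqrt{m\gamma}$, with $\tau>1$ fixed. In both cases the observed part of $\bar u$ tends almost surely to $g$ as $\gamma\to0$. The last coordinate then tends to $\zeta^\top Z^{-1}g$, whose second moment is $\E\tr(ZZ^\top)^{-1}=\infty$. By Fatou's lemma the mean square error tends to infinity. Theorem \ref{t:main} is therefore false, for $W=I$, with either rule. This is the interpolation peak known from regression \cite{BHX}, and \eqref{eq:T} stops before reaching it.

\medskip
\emph{Some extra evaluations are needed.} Let $K=n+1$ and $S=\operatorname{diag}(s,\dots,s,1)$. For every operator $A_V$, Theorem \ref{t:complexity} gives $M_n(A_V^*A_V)\le n+1$. On the other hand, for $f\sim\cN(0,S)$, the quantity $\|(I-P_n)f\|^2$ has the law of
\[
\frac{(g_0-\zeta^\top Z^{-1}g)^2}{1+\|Z^{-\top}\zeta\|^2/s},
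\]
where $g_0\in\R$, $g,\zeta\in\R^n$ and $Z\in\R^{n\times n}$ are independent standard Gaussians. Its mean tends to infinity with $s$, and so does $M_n^*$. Thus no method that is ignorant of $A$ and uses only $n\ge1$ evaluations is within a constant of $M_n$ on all problems.

\section{Conclusions}\label{sec:con}

For linear Gaussian problems, ensemble Kalman inversion with a prior ensemble and a suitable stopping rule uses forward solves as efficiently, up to constants, as any rotation invariant derivative-free method. This holds problem by problem for the mapped residual and for every linked loss. Variants that leave the initial span can save memory and improve constants. To gain more in this setting, a method needs other information, such as the adjoint or the spatial structure of the observations that localisation exploits.

The constant in Theorem \ref{t:main} and the factor four in the budget have not been optimised. For losses that are not linked, Theorems \ref{t:complexity} and \ref{t:cov} remain valid, but we do not claim that they match for small ensembles. Nonlinear forward maps are not covered. Since most classes of nonlinear problems contain the linear ones, the lower bounds give a benchmark for that case too.

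\begin{thebibliography}{99}

\bibitem{AGSA} O.~Al-Ghattas and D.~Sanz-Alonso, \emph{Non-asymptotic analysis of ensemble Kalman updates: effective dimension and localization}, arXiv:2208.03246 (2022).

\bibitem{BHX} M.~Belkin, D.~Hsu and J.~Xu, \emph{Two models of double descent for weak features}, SIAM J. Math. Data Sci., 2 (2020), pp.~1167--1180.

\bibitem{BM} G.~Blanchard and P.~Math\'e, \emph{Discrepancy principle for statistical inverse problems with application to conjugate gradient iteration}, Inverse Problems, 28 (2012), 115011.

\bibitem{BW} L.~Bungert and P.~Wacker, \emph{Complete deterministic dynamics and spectral decomposition of the linear ensemble Kalman inversion}, arXiv:2104.13281 (2021).

\bibitem{CHMW} B.~Che, D.~Z.~Huang, X.~Mao and W.~Wang, \emph{Enhancing exploration in ensemble Kalman inversion via covariance inflation and projected dropout}, arXiv:2611.19845 (2026).

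\bibitem{DEM} M.~Derezi\'nski, E.~N.~Epperly and R.~A.~Meyer, \emph{The matrix-vector complexity of $Ax=b$}, arXiv:2602.04842 (2026).

\bibitem{Evensen} G.~Evensen, \emph{The ensemble Kalman filter: theoretical formulation and practical implementation}, Ocean Dynamics, 53 (2003), pp.~343--367.

\bibitem{Gordon} Y.~Gordon, \emph{Some inequalities for Gaussian processes and applications}, Israel J. Math., 50 (1985), pp.~265--289.

\bibitem{HMT} N.~Halko, P.-G.~Martinsson and J.~A.~Tropp, \emph{Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions}, SIAM Rev., 53 (2011), pp.~217--288.

\bibitem{ILS} M.~A.~Iglesias, K.~J.~H.~Law and A.~M.~Stuart, \emph{Ensemble Kalman methods for inverse problems}, Inverse Problems, 29 (2013), 045001.

\bibitem{Kneip} A.~Kneip, \emph{Ordered linear smoothers}, Ann. Statist., 22 (1994), pp.~835--866.

\bibitem{LLSW} J.~Latz, A.~Leroy, C.~Schillings and S.~Weissmann, \emph{Ensemble Kalman optimisation: breaking the subspace property by randomisation}, arXiv:2612.13136 (2026).

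\bibitem{LRT} S.~Liu, S.~Reich and X.~T.~Tong, \emph{Dropout ensemble Kalman inversion for high dimensional inverse problems}, arXiv:2308.16784 (2023).

\bibitem{Mat} J.~Matou\v sek, \emph{Lectures on Discrete Geometry}, Springer, 2002.

\bibitem{PS} F.~Parzer and O.~Scherzer, \emph{On convergence rates of adaptive ensemble Kalman inversion for linear ill-posed problems}, arXiv:2104.10895 (2021).

\bibitem{SS17} C.~Schillings and A.~M.~Stuart, \emph{Analysis of the ensemble Kalman filter for inverse problems}, SIAM J. Numer. Anal., 55 (2017), pp.~1264--1290.

\bibitem{SS18} C.~Schillings and A.~M.~Stuart, \emph{Convergence analysis of ensemble Kalman inversion: the linear, noisy case}, Applicable Analysis, 97 (2018), pp.~107--123.

\bibitem{Span} A.~Spantini, A.~Solonen, T.~Cui, J.~Martin, L.~Tenorio and Y.~Marzouk, \emph{Optimal low-rank approximations of Bayesian linear inverse problems}, SIAM J. Sci. Comput., 37 (2015), pp.~A2451--A2487.

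\bibitem{TR} M.~Tienstra and S.~Reich, \emph{Early stopping for ensemble Kalman--Bucy inversion}, arXiv:2403.18353 (2024).

\bibitem{TWW} J.~F.~Traub, G.~W.~Wasilkowski and H.~Wo\'zniakowski, \emph{Information-Based Complexity}, Academic Press, 1988.

\end{thebibliography}
\end{document}
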